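\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ro}{R_{ord}}
\newcommand{\hRo}{\hat{R}_{ord}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Finite-Sample Guarantee\\ for Order-Contrastive Pre-training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Order-contrastive pre-training learns from unlabeled time series by asking whether two consecutive observations have been swapped. Agrawal, Lang, Offin, Gazit and Sontag proved that, among feature selectors, this task recovers the time-irreversible features, so that the downstream error depends only on the complexity of the downstream classifier. Their proof computes the Bayes error of every set of features. We give a short proof that needs no such computation. It rests on one identity: the excess ordering error of \emph{any} classifier is the probability that an irreversible feature changes and the classifier is wrong. We keep the original assumptions and require no more data. We also recover the original results on biased negatives in one line, and show that the original convention of a fixed order classifier cannot be dropped.
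\end{abstract}

\section{Introduction}
\label{sec:intro}
In longitudinal records, labels are expensive but the order of events is free. \emph{Order-contrastive pre-training} (OCP), introduced by \citet{agrawal2022}, turns this order into supervision. A model sees two consecutive observations, possibly swapped, and must say which came first. Features that never switch off, such as markers of a progressive disease, reveal the answer, and they are often the features that a later prediction task needs.

The main theorem of \citet{agrawal2022} makes this precise for representations that select a subset of binary features. Given enough unlabeled pairs, OCP selects exactly the set $S$ of irreversible features, and no labeled data has to be spent on feature selection. Nearly all of the proof goes into showing that $S$ is the unique population optimum. This takes three lemmas (their Lemmas A.1--A.3). The first finds the posterior of the order label and the Bayes classifier. The second expands the Bayes error of an arbitrary feature set into three sums and reduces them to an expected minimum of two conditional probabilities. The third uses Bayes' rule to show that this minimum is sometimes positive.

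In this work, we avoid these computations by never asking which classifier is \emph{best} for a feature set. When $S$ does not change, all classifiers have the same error. When $S$ does change, counting the active features of $S$ is always right, and a classifier that omits part of $S$ is sometimes wrong. Each of these three statements follows directly from one of the three distributional assumptions. Two textbook concentration bounds then finish the proof, which is given in full in Section~\ref{sec:bound}. Nothing after it, including the appendix, is needed for the theorem.

\section{Order-pretraining setup}
Let $X=(X^1,\dots,X^\tau)$ be a random trajectory with $X^t\in\{0,1\}^d$. Draw $T$ uniformly from $\{1,\dots,\tau-1\}$ and $Y$ uniformly from $\{-1,1\}$, with $X,T,Y$ independent.\footnote{We fix $\tau$, as the original proof does. A footnote there allows random $\tau$ when the law of $(X^t,X^{t+1})$ given $\tau=s$ is the same for all $s>t$. That law is then also the law of the pair given $T=t$, and our proof applies to it unchanged.} A pre-training example is the pair $(Z,Y)$, where
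\[
Z=\begin{cases}(X^T,X^{T+1}) & \text{if } Y=1,\\ (X^{T+1},X^T) & \text{if } Y=-1.\end{cases}
\]
The ordering error of a classifier $h$ is $\Ro(h)=\P[h(Z)\ne Y]$.

\paragraph{Pre-training.}
Fix $1\le k<d$, and let $\cG$ be the family of $k$-element subsets of $[d]$. A set $U\in\cG$ and a \emph{head} $c$ from a class $\cC$ give the classifier $h=(c,U)$, defined by $h(v,v')=c(v_U,v'_U)$. We write $\Ro(U)=\min_{c\in\cC}\Ro(c,U)$, and a hat on a risk denotes its empirical version. Pre-training returns any $\hat g\in\cG$ that minimizes $\hRo(U)=\min_{c\in\cC}\hRo(c,U)$ on $m$ i.i.d.\ examples.

With $|a|$ denoting the number of ones in $a$, the \emph{counting head} is
\[
c^*(a,a')=\begin{cases}1&\text{if }|a|<|a'|,\\-1&\text{otherwise.}\end{cases}
\]
\citet[Appendix A.2]{agrawal2022} take $\cC=\{c^*\}$ for their theorem. It costs no extra work to allow any $\cC$ that contains $c^*$, so we do. The inputs are binary, so $\cC$ is always finite.

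\paragraph{Downstream learning.}
A labeled example $(V,L)$ consists of the observation $V\in\{0,1\}^d$ at a random time and its label $L\in\{0,1\}$. For a class $\cF$ of maps $\{0,1\}^k\to\{0,1\}$, the downstream risk is $R(f,U)=\P[f(V_U)\ne L]$. The learner returns any $\hat f\in\cF$ that minimizes $\hat R(f,\hat g)$ on $n$ i.i.d.\ labeled examples.

\section{Finite-sample guarantee}
\label{sec:guarantee}
We use the four assumptions of \citet{agrawal2022}, which concern a set $S\in\cG$. Here $a\subsetneq a'$ means that the ones of $a$ form a proper subset of the ones of $a'$.

\begin{assumption}[irreversibility]\label{a1}
$\P[X^t_i=1,\ X^{t+1}_i=0]=0$ for every $i\in S$ and every $t$.
\end{assumption}

\begin{assumption}[reversibility while $S$ is constant]\label{a2}
For every $t$ and all $v,v'$ with $v_S=v'_S$,
\[
\P[X^t=v,\ X^{t+1}=v']=\P[X^t=v',\ X^{t+1}=v].
\]
\end{assumption}

\begin{assumption}[no redundancy]\label{a3}
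If $S\not\subseteq U\subseteq[d]$, then for some $t$ and some $v,v'$ that agree on $U\cap S$, both of the following events have positive probability:
\begin{align*}
D_{1}&=\{X^t_S\subsetneq X^{t+1}_S,\ X^t_U=v_U,\ X^{t+1}_U=v'_U\},\\
D_{-1}&=\{X^t_S\subsetneq X^{t+1}_S,\ X^t_U=v'_U,\ X^{t+1}_U=v_U\}.
\end{align*}
\end{assumption}

\begin{assumption}[downstream suitability]\label{a4}
$\min_{f\in\cF}R(f,S)=\min_{f\in\cF,\,U\in\cG}R(f,U)$.\footnote{The original display has $\operatorname{argmin}$ on both sides. The text following it explains that the two optimal losses are meant to agree.}
\end{assumption}

Informally, the first two assumptions say that a change in $S$ reveals the direction of time and that nothing else does. The third says that if part of $S$ is hidden, then some such change looks like another one played backward. The fourth says that $S$ is also a best choice of features for the downstream task.

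\subsection{The bound and its proof}
\label{sec:bound}
We use two standard facts. Neither involves time series or pre-training.
\begin{itemize}
\item \emph{Hoeffding's inequality} \citep{hoeffding1963}. An average of $m$ i.i.d.\ variables in $[-1,1]$ with mean at least $\epsilon>0$ is nonpositive with probability at most $e^{-m\epsilon^2/2}$.
\item \emph{The VC bound} \citep[Theorem 6.8]{shalev2014}. There is a universal constant $K$ such that, with probability at least $1-\delta/2$ over $n$ i.i.d.\ labeled examples, the empirical and true errors of all $f\in\cF$ differ by at most
\[
\eta:=K\sqrt{\frac{\VC(\cF)+\log(2/\delta)}{n}}.
\]
\end{itemize}

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{a1}--\ref{a4}, the gap $\epsilon=\min_{U\in\cG\setminus\{S\}}\Ro(U)-\Ro(S)$ is positive. If $\delta\in(0,1)$ and
\begin{equation}
\label{eq:m}
m\ \ge\ \frac{2}{\epsilon^2}\left(\log\binom dk+\log|\cC|+\log\frac2\delta\right),
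\end{equation}
then with probability at least $1-\delta$ we have $\hat g=S$ and
\[
R(\hat f,\hat g)-\min_{f\in\cF,\,U\in\cG}R(f,U)\ \le\ 2K\sqrt{\frac{\VC(\cF)+\log(2/\delta)}{n}}.
\]
\end{theorem}

\begin{proof}
Let $h^*=(c^*,S)$, and let $E=\{X^T_S\ne X^{T+1}_S\}$ be the event that $S$ changes.

\emph{The excess error.} By Assumption~\ref{a2}, $\P[E^c,Z=z,Y=1]=\P[E^c,Z=z,Y=-1]$ for every $z$. So $\P[E^c,\,h(Z)\ne Y]=\frac12\P[E^c]$ for every classifier $h$. On $E$, Assumption~\ref{a1} gives $|X^T_S|<|X^{T+1}_S|$ almost surely, so $h^*(Z)=Y$. Subtracting the errors of $h$ and $h^*$ gives
\begin{equation}
\label{eq:key}
\Ro(h)-\Ro(h^*)=\P[E,\ h(Z)\ne Y].
\end{equation}
In particular, $\Ro(S)=\Ro(h^*)$.

\emph{The gap.} Suppose $h$ reads only the features in some $U\not\supseteq S$, and take $t,v,v'$ from Assumption~\ref{a3}. For $y=\pm1$, the event $D_y\cap\{T=t,\,Y=y\}$ lies in $E$ and has positive probability. On both events $h$ sees the same input $(v_U,v'_U)$, but the labels are opposite. So $h$ is wrong on one of them, and \eqref{eq:key} is positive. There are finitely many $h$, so $\epsilon>0$.

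\emph{The samples.} If $\hat g\ne S$, then some $h=(c,U)$ with $U\ne S$ has $\hRo(h)-\hRo(h^*)\le0$. For each fixed such $h$, this difference is an average of $m$ i.i.d.\ variables in $[-1,1]$ with mean at least $\epsilon$. Hoeffding's inequality, a union bound and \eqref{eq:m} give
\[
\P[\hat g\ne S]\le\binom dk\,|\cC|\,e^{-m\epsilon^2/2}\le\frac\delta2 .
\]
By the VC bound for the examples $(V_S,L)$, we have $\max_f|\hat R(f,S)-R(f,S)|\le\eta$ except with probability $\delta/2$. When this holds and $\hat g=S$, we get $R(\hat f,\hat g)\le\min_f R(f,S)+2\eta$. Assumption~\ref{a4} finishes the proof.
\end{proof}

\paragraph{Comparison with the original statement.}
With $\cC=\{c^*\}$, the term $\log|\cC|$ vanishes. Theorem~1 of \citet{agrawal2022} reaches the same excess risk bound from the condition
\begin{equation}
\label{eq:orig}
m>\frac{2}{\epsilon_0^2}\left(\log\binom dk+\log\frac4\delta\right),
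\end{equation}
where $\epsilon_0$ is the smallest gap between $S$ and a set $U\not\supseteq S$. Their main text measures this gap with $\Ro$, and their appendix measures it with unrestricted heads. By \eqref{eq:key}, $h^*$ is optimal in both cases. So in both cases $\epsilon_0$ is the minimum of \eqref{eq:key} over a family of classifiers that omit part of $S$, and this family includes the one defining $\epsilon$. The second step of the proof therefore gives $0<\epsilon_0\le\epsilon$. Hence \eqref{eq:orig} implies \eqref{eq:m}, and Theorem~\ref{thm:main} contains both versions of their theorem.

\paragraph{Biased negatives.}
In the variant called \emph{OCP-biased}, a negative example is swapped only with probability $1/2$. Let $p=\P[h(X^T,X^{T+1})=-1]$ and $q=\P[h(X^{T+1},X^T)=1]$, so that $\Ro(h)=(p+q)/2$. The error of $h$ on the biased task is
\[
\tfrac12\,p+\tfrac14(1-p)+\tfrac14\,q=\tfrac14+\tfrac12\Ro(h).
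\]
So the two tasks have the same population minimizers on every distribution, and all gaps are exactly halved. The sufficient sample size \eqref{eq:m} is multiplied by four. This gives Theorem~2 and Proposition~1 of \citet{agrawal2022}.

\paragraph{Fixed versus trained heads.}
One might hope that \eqref{eq:orig} also suffices when the head is trained, with no term for the size of $\cC$. This is false even for linear heads, because a useless feature can help the head fit the random labels on $E^c$.

\begin{proposition}
\label{prop:heads}
Suppose $\cC$ contains all linear threshold functions. For each large $k$ there is an instance satisfying Assumptions \ref{a1}--\ref{a4}, and an $m$ satisfying \eqref{eq:orig} with $\delta=1/2$, such that for every $n$ the downstream excess risk is at least $3/(4k)$ with probability $1-o(1)$. Here $o(1)$ tends to zero as $k\to\infty$ and does not depend on $n$.
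\end{proposition}

Fixing a large $k$ and letting $n\to\infty$ shows that the guarantee fails for such $\cC$. The fixed head is thus a real hypothesis of the original theorem. Appendix~\ref{apdx:theory} gives the construction.

\section{Related work}

\paragraph{Order pre-training.}
Temporal order has been used as a training signal for video \citep{misra2016,wei2018} and for detecting irreversible actions in reinforcement learning \citep{grinsztajn2021}. \citet{hyvarinen2017} proved identifiability for the related method of permutation-contrastive learning. The closest work to ours is \citet{agrawal2022}, which contains the only earlier proof of the theorem that we know. The model, the theorem, the counting head, and the observation that the label is a fair coin when $S$ does not change are all theirs. Our contribution is to apply that observation to an arbitrary classifier, which gives \eqref{eq:key} and lets Assumption~\ref{a3} be used exactly as stated. The error formula in their Lemma~A.2 is what one gets by minimizing \eqref{eq:key} over heads, a step that the theorem does not need. Our sampling step is the usual finite-class and VC argument, as is theirs.

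\paragraph{Testing the arrow of time.}
Deciding whether a trajectory runs forward or backward is a well-studied problem in statistical physics \citep{boksenbojm2010,roldan2015,falasco2021}, where it is analyzed through likelihood ratios and total variation distance. We need only the qualitative core of Le Cam's two-point argument \citep[see][Chapter 2]{tsybakov2009}: no test is always right if some observation can arise under both hypotheses.

\section{Limitations and Conclusion}
The finite-sample guarantee for OCP follows from identity~\eqref{eq:key}, one pair of indistinguishable examples, and standard concentration. The simplification lies in the population argument, and the model is unchanged. In particular, the proof relies on exact irreversibility and exact symmetry, and it covers only feature selectors. For trained heads, Proposition~\ref{prop:heads} shows that some dependence on $\cC$ is needed, but we do not claim that $\log|\cC|$ is the best possible.

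\appendix
\section{Theory details for trained heads}
\label{apdx:theory}
This appendix proves Proposition~\ref{prop:heads}.

\subsection{The distribution}
Let $k\ge9$, $\tau=2$, $d=k+1$ and $S=[k]$. Draw $I$ uniformly from $[k]$ and two fair bits $J,N$, all independently. With $e_1,\dots,e_k$ the standard basis vectors, set
\[
X^1=(Je_I,\,N),\qquad X^2=(e_I,\,N).
\]
Let $V$ be $X^1$ or $X^2$ with equal probability, let $L=|V_S|$, and let $\cF$ be the class of halfspaces.

Assumption~\ref{a1} is immediate. Assumption~\ref{a2} holds because $X^1_S=X^2_S$ forces $X^1=X^2$. For Assumption~\ref{a3}, pick $i\in S\setminus U$ and $v=v'=0$. Both events then contain $\{I=i,\,J=N=0\}$. Assumption~\ref{a4} holds because a halfspace on $S$ has zero risk.

Now suppose $U$ omits some $i\in S$. On the event $\{I=i,\,J=0\}\subseteq E$, which has probability $1/(2k)$, the $U$-coordinates of $Z$ are independent of $Y$. So \eqref{eq:key} gives $\epsilon_0\ge1/(4k)$, under either definition of $\epsilon_0$. For $\delta=1/2$, the right side of \eqref{eq:orig} is then at most $32k^2\log(8k+8)$, which is less than
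\[
m:=\lceil 64k^2\log k\rceil.
\]
Downstream, $V_U$ has the same law given $V_S=0$ as given $V_S=e_i$. These events have different labels, and their probabilities are $1/4$ and $3/(4k)$. Hence $R(f,U)\ge3/(4k)$ for every $f$. It remains to show that $\P[\hat g=S]\to0$.

\subsection{A linear head that outperforms $S$ on the sample}
Minimizing $\hRo(h)$ is the same as maximizing the \emph{score} $\sum_{j=1}^m Y_jh(Z_j)$. Let $M$ be the number of examples with $I=1$, and let $M'$ be the number with $I\ne1$ and $J=0$. The remaining examples fall into cells $\{I=i,\,J=1,\,N=b\}$, for $2\le i\le k$ and $b\in\{0,1\}$. Let $G_{ib}$ be the sum of the labels in cell $(i,b)$. A classifier that reads only $S$ is constant on the union of cells $(i,0)$ and $(i,1)$, so its score is at most
\begin{equation}
\label{eq:scoreS}
M+M'+\sum_{i=2}^k|G_{i0}+G_{i1}|.
\end{equation}

Call $i$ \emph{good} if $G_{i0}\le-\sqrt k$ and $G_{i1}\ge\sqrt k$, and let $Q$ be the number of good indices. Put $a_i=-1$ for good $i$. For other $i$, put $a_i=1$ if $G_{i0}+G_{i1}\ge0$, and $a_i=-3$ if not. On $U=\{2,\dots,k+1\}$, consider the linear classifier
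\[
h(v,v')=\sign\Big(2v_{k+1}+\sum_{i=2}^k\big[4(v'_i-v_i)+a_iv_i\big]\Big).
\]
It is correct on all $M'$ examples with $I\ne1$ and $J=0$, since the argument is $4+2N>0$ when $Y=1$ and $-4+a_I+2N<0$ when $Y=-1$. On cell $(i,b)$ it outputs $\sign(a_i+2b)$. So the two cells of an index $i$ contribute $|G_{i0}+G_{i1}|$ to the score if $i$ is not good. If $i$ is good, they contribute $|G_{i0}|+|G_{i1}|\ge|G_{i0}+G_{i1}|+2\sqrt k$. The score of $h$ is therefore at least
\[
-M+M'+\sum_{i=2}^k|G_{i0}+G_{i1}|+2Q\sqrt k .
\]
Comparing with \eqref{eq:scoreS} shows that $\hat g\ne S$ whenever $Q\sqrt k>M$.

Since $\E M=m/k=O(k\log k)$, Markov's inequality gives $M<k^{3/2}/10$ with probability $1-o(1)$. Each cell size is binomial with mean $m/(4k)\ge16k\log k$. By Chebyshev's inequality and a union bound, all cells have at least $8k\log k$ examples, except with probability at most $1/(2\log k)$. Condition on any values of the triples $(I,J,N)$ for which this holds. The $G_{ib}$ are then independent sums of at least $8k\log k$ fair signs. By the central limit theorem,
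\[
\P[G_{ib}\ge\sqrt k]=\P[G_{ib}\le-\sqrt k]=\tfrac12-o(1),
\]
uniformly over such cell sizes. For large $k$, the indices are thus good independently, each with probability at least $1/5$. Chebyshev's inequality gives $Q\ge k/10$ with probability $1-o(1)$. Hence $Q\sqrt k>M$ with probability $1-o(1)$, as required. \qed

\end{document}
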